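# The Price of Chordal Sparsity in SDP-based Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chordal decomposition is a standard way to scale semidefinite verification to deep networks. Xue, Lindemann and Alur split the linear matrix inequality of DeepSDP into blocks of three layers, without loss when the slope multipliers are diagonal. The original DeepSDP also has valid multipliers that couple neurons in distant layers. We ask whether larger cliques, better layer abstractions or higher-degree polynomials can replace them. We construct ReLU networks of width 4 and depth $K$ on which DeepSDP is exact, but every chordal certificate with cliques of size $\omega$ needs degree $2^{\Omega(K/\omega)}$. This holds even with exact knowledge of the reachable sets of consecutive layers. In particular, quadratic certificates need cliques containing a constant fraction of the network. A matching upper bound shows that the exponent is optimal. We also prove polynomial lower bounds on block size for the iterates of one fixed network and for sparsity patterns that are not chordal.

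## I. Introduction

Safety verification asks whether an input-output inequality holds for every execution of a neural network. DeepSDP [2] describes the activations by quadratic constraints (QCs) and combines them in one linear matrix inequality (LMI), whose size is the number of neurons plus the input dimension plus one. Chordal-DeepSDP [1] replaces this LMI by blocks whose size does not depend on the depth.

The equivalence proved in [1] uses a diagonal multiplier matrix for the slope constraints. A footnote there justifies this choice by a counterexample of Pauli et al. [3]. That counterexample concerns incremental constraints, which compare two executions. DeepSDP reasons about one execution, and its off-diagonal multipliers are valid. The equivalence theorem of [1] is therefore correct, but it applies to a restriction of DeepSDP.

The accuracy lost by this restriction might seem recoverable. The framework of [1] accepts arbitrary adjacent-layer abstractions, and its authors suggest sparse polynomial optimization as a next step. One could also enlarge the cliques. We determine how far these three remedies go when used together. Our **contributions** are the following.

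- **A lower bound.** On width-4 networks that DeepSDP verifies exactly, chordal certificates with clique size $\omega$ and degree $d$ already fail at depth $O(\omega\log d)$ (Theorem 1).
- **A matching upper bound.** At fixed width and margin, the worst-case degree is $2^{\Theta(K/\omega)}$ for clique sizes up to $K/\log K$ (Theorem 2 and Corollary 1).
- **Two extensions.** Unrolling one fixed network for $t$ steps forces cliques of size $\Omega(\sqrt t)$ at any fixed degree, for infinitely many $t$ (Theorem 3). Arbitrary non-chordal families of blocks fail at depth $O(\omega^2(\omega+\log d))$ (Theorem 4).

### A. Related Work

Chordal structure in SDP verification was exploited in [4] and [1]. Sparse sum-of-squares (SOS) relaxations were developed for networks in [5] and for general compositions in [6]. Recent work keeps repeated-ReLU constraints tractable by imposing them on small groups of neurons [7].

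The closest lower bound we know is due to Mao, Zhang and Vechev [8]. They show that optimal linear relaxations of windows of consecutive layers are incomplete, even for windows covering a fixed fraction of the depth. Their setting corresponds to degree one with contiguous blocks. We allow exponential degree and blocks joining distant layers, and our hard instances are solved by an existing polynomial-size SDP.

The sparse SOS hierarchy converges [9], at a rate polynomial in the accuracy with instance-dependent constants [10]. It can be weaker than the dense hierarchy [11]. Our results quantify such a gap simultaneously for all chordal extensions. Averkov's bounds on LMI size [12] concern exact representations of whole cones, while ours concern a single inequality with a fixed margin.

We borrow several tools: iterated tent maps [13], large treewidth from summing the same terms in different orders [14], and rational approximation of ReLU networks [15], [16]. Theorem 4 combines the Plotkin bound [17], the random-injection argument from pigeonhole lower bounds [18], and a moment identity from dithered quantization [19].

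## II. Background and Problem Formulation

We consider networks
$$x_{k+1}=[W_kx_k+b_k]_+,\qquad k=1,\dots,K-1,$$
with input $x_1$ in a box $\mathcal X$ and an output affine in $x_K$. The *depth* is $K$, and the *width* $n$ is the largest layer dimension. The entries of $\mathbf x=(x_1,\dots,x_K)$ are *coordinates*, and those outside $x_1$ are *neurons*. An *execution* is a vector $\mathbf x$ that satisfies the recursion with $x_1\in\mathcal X$.

The task is to bound an affine objective $J(x_1,x_K)$. We write $J^*$ for its maximum over executions. The *data* are the weights, the biases, the endpoints of $\mathcal X$ and the coefficients of $J$. Logarithms have base 2.

### A. DeepSDP with Cross-Layer Multipliers

Let neuron $i$ have value $y_i$ and pre-activation $u_i$. Call it *stable* if interval arithmetic shows $u_i\ge0$. We use these QCs from [2]:

- **(Q1)** $(x-\underline x)(\overline x-x)\ge0$ for each coordinate $x$. Inputs use the box. Neurons use $0$ and the upper bound from interval arithmetic.
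- **(Q2)** $y_i\ge0$, $y_i\ge u_i$ and $y_i(y_i-u_i)=0$.
- **(Q3)** $(y_i-u_i)^2=0$ for stable neurons.
- **(Q4)** $(y_i-y_j)(u_i-u_j-y_i+y_j)\ge0$ for all pairs of neurons.

Constraint (Q4) carries the off-diagonal multipliers. It is valid because, on executions, its left side equals $y_i(y_j-u_j)+y_j(y_i-u_i)$.

The DeepSDP value $J_{\rm SDP}$ is the infimum of all $\beta$ such that $\beta-J$ is a sum of squares of affine functions plus a combination of these constraints, with nonnegative multipliers on the inequalities. Thus $J^*\le J_{\rm SDP}$.

By (Q1), this program is strictly feasible for large $\beta$. SDP duality then gives $J_{\rm SDP}=\max\langle e,J\rangle$ over *vector solutions*. A vector solution assigns a unit vector $e$ to the constant $1$ and a vector to each coordinate. It satisfies (Q1)–(Q4) with products read as inner products and linear inequalities paired with $e$.

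**Lemma 1.** *In a vector solution, stable neurons satisfy $y_i=u_i$, and $u_i=u_j$ implies $y_i=y_j$.*

*Proof.* The first claim is (Q3). If $u_i=u_j$, then (Q4) reads $-\|y_i-y_j\|^2\ge0$. ∎

### B. Sparse Certificates

We use one model to cover all the remedies above. A *bag* $B$ is a set of coordinates. A *run* of $B$ is a maximal interval of layers that all meet $B$.

Fix a threshold $\beta$. Let $R_B$ consist of the vectors $\mathbf x$ that agree with some execution on each run of $B$. Different runs may use different executions. If $B$ meets both layers $1$ and $K$, we also require $J(\mathbf x)\ge\beta$.

A *certificate of $J<\beta$* is a finite family of polynomials $p_B$, each in the coordinates of its bag, such that
$$p_B\ge0\ \text{ on }R_B,\qquad \sum_Bp_B=-1.\tag{1}$$
An execution with $J\ge\beta$ would belong to every $R_B$, so certificates are sound.

The *degree* of a certificate is $\max_B\deg p_B$. Its *sparsity graph* $G$ joins coordinates that share a bag or are linked by a nonzero weight. Its *clique size* is the smallest possible maximum clique size of a chordal extension of $G$. This equals the treewidth of $G$ plus one.

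**Remark 1.** Suppose a relaxation proves a bound $\beta'<\beta$ by writing $\beta'-J$ as a sum of squares, constraints (Q1)–(Q4), valid abstractions of consecutive layers, and products of these. Add $J-\beta$, on the bag formed by layers $1$ and $K$, and divide by $\beta-\beta'$. The result has the form (1).

Chordal-DeepSDP with any adjacent-layer abstractions thus gives certificates of degree 2 and clique size at most $3n$. The model also covers correlatively sparse SOS, and every chordal decomposition of DeepSDP with any subset of (Q4). For these, one adds to each clique the predecessors of its neurons and layers $1$ and $K$. At bounded width this costs a constant factor.

## III. Limits of Chordal Decomposition for DeepSDP

**Theorem 1.** *There is a constant $C$ with the following property. For all $\omega\ge1$, $d\ge2$ and $K\ge C\omega\log d$, there is an instance of width 4 and depth $K$, with data bounded by $K$, such that:*

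1. *$J^*=J_{\rm SDP}=0$;*
2. *$J<1$ has no certificate of clique size at most $\omega$ and degree at most $d$.*

Taking $d=2$ shows that a lossless chordal decomposition of DeepSDP can require cliques of size $\Omega(K)$. Taking $\omega=12$ shows that the cliques of [1] can require degree $2^{\Omega(K)}$.

The following lemma forces an edge between two parts of the network.

**Lemma 2.** *Let $U,V$ be disjoint sets of layers. Suppose there are numbers $\xi_0<\dots<\xi_{d+1}$ and vectors $\mathbf x^0,\dots,\mathbf x^{d+1}$ with $J(\mathbf x^j)\ge1$ such that:*

1. *outside $U\cup V$, the vector $\mathbf x^j$ is a fixed affine function of $\xi_j$;*
2. *for $j$ of one parity, $\mathbf x^j$ agrees with an execution on each interval of layers avoiding $U$, and for $j$ of the other parity the same holds with $V$.*

*Then every certificate of $J<1$ of degree at most $d$ has a bag meeting both $U$ and $V$.*

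*Proof.* Suppose no bag meets both. Let $P$ be the sum of the $p_B$ whose bags avoid $U$, and let $Q$ be the sum of the rest, whose bags avoid $V$. Since $P=-1-Q$, the polynomial $P$ involves no coordinate of $U\cup V$. Hence $P(\mathbf x^j)=\pi(\xi_j)$ for a univariate polynomial $\pi$ of degree at most $d$.

By condition 2, $P(\mathbf x^j)\ge0$ for one parity and $Q(\mathbf x^j)\ge0$ for the other. So $\pi+\frac12$ changes sign $d+1$ times, which is impossible. ∎

Our networks use three components.

- A *copy* neuron repeats a nonnegative coordinate of the previous layer. It is stable.
- An *accumulator* is a chain of neurons that starts at an input $s$ and collects a running sum. No other neuron reads it. We make $s$ large enough that the chain is stable, so changing $s$ shifts the accumulator and nothing else.
- The *tent map* $\tau(x)=[\,1-[2x-1]_+-[1-2x]_+]_+$ uses two layers. It vanishes outside $(0,1)$, and interval arithmetic bounds it by $1$.

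The iterates of the tent map satisfy
$$\tau^\ell\!\left(\frac{2a+x'}{2^\ell}\right)=x'\qquad\text{for }x'\in[0,1],\ a\in\{0,\dots,2^{\ell-1}-1\}.\tag{2}$$
For fixed $a$, every neuron used in (2) is affine in $x'$.

*Proof of Theorem 1.* Bounded-degree expanders have treewidth linear in their order [20]. We can therefore choose a connected 4-regular graph $H$ on $\{1,\dots,M\}$, with $M=O(\omega)$ and treewidth at least $\omega+1$. An Euler tour gives a list $i_1,\dots,i_{2M}$ in which each vertex occurs twice. Consecutive entries cover all edges of $H$ but one.

*Construction.* Put $\ell=\lceil\log(d+1)\rceil$. The inputs are $\xi\in[0,M]$ and $s\in[M,M+1]$. Every later layer holds a copy of $\xi$ and the accumulator. Each entry $i$ of the list gets a *stage* of $2\ell+2$ layers:

1. The first layer only copies.
2. The next $2\ell$ layers compute $\tau^\ell(\xi-i+1)$.
3. The last layer adds this value to the accumulator at the first occurrence of $i$, and subtracts it at the second.

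Pad with copy layers to depth $K$. Let $J$ be the final accumulator minus $s$. Then $J$ vanishes on all executions.

*DeepSDP is exact.* In a vector solution, Lemma 1 makes all copies of $\xi$ equal. Applied layer by layer, it gives the same output vector in the two stages of $i$. The accumulator is stable, so these vectors cancel and $J_{\rm SDP}=0$.

*Forced edges.* Fix $i$, and let $U,V$ be its first and second stages. Consider the executions with inputs
$$\xi_j=i-1+j2^{-\ell},\qquad s=M,\qquad 0\le j\le d+1.$$
The stages of $i$ compute $0$ for even $j$ and $1$ for odd $j$. Every other stage computes $0$, and its tent neurons are affine in $\xi$ on $[i-1,i]$.

Define $\mathbf x^j$ by adding $1$ to the accumulator from the last layer of $U$ onward if $j$ is even, and from the last layer of $V$ onward if $j$ is odd. Outside $U\cup V$, the accumulator is now $M$ before $U$ and $M+1$ after $U$, for every $j$. Also $J(\mathbf x^j)=1$, and the shifted part agrees with the execution for $s=M+1$. By Lemma 2, the graph $G$ of any certificate of degree at most $d$ has an edge between $U$ and $V$.

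*Treewidth.* Each stage is connected in $G$, and consecutive stages are adjacent. Contracting the two stages of each vertex gives $H$ minus one edge as a minor of $G$. Deleting an edge lowers treewidth by at most one. Hence $G$ has treewidth at least $\omega$, and the clique size exceeds $\omega$. ∎

For the converse, we put several equally spaced layers into every clique, as [1] does with the last layer.

**Theorem 2.** *Consider an instance of width $n$ and depth $K$ with data bounded by $\Lambda\ge2$. Suppose $J^*\le\beta-\varepsilon$, where $0<\varepsilon\le1$. For every integer $q\ge1$, there is a certificate of $J<\beta$ with clique size at most $n(q+3)$ and degree*
$$O\!\left(q\,2^{n\lceil K/q\rceil}\big(K\log(n\Lambda)+\log(1/\varepsilon)\big)^2\right).$$

The proof is in Appendix A. Taking $q=\lfloor\omega/n\rfloor-3$ and combining the two theorems gives the tradeoff.

**Corollary 1.** *Fix $n\ge4$, let $K$ be large, and let $4n\le\omega\le K/\log K$. Consider all instances of width at most $n$ and depth $K$, with data bounded by $K$ and $J^*\le0$. The worst-case degree needed to certify $J<1$ with clique size at most $\omega$ is $2^{\Theta(K/\omega)}$. This remains true if we restrict to instances with $J_{\rm SDP}\le0$.*

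## IV. Extending the Lower Bound to Fixed Dynamics and Non-Chordal Patterns

Both extensions read binary digits from a real input. Let
$$\theta=\tau\circ\tau,\qquad z(x)=[\,1-[2-4x]_+]_+.$$
For $c\in\{0,1\}$ and $x'\in[0,1]$, the point $x=(2c+x')/4$ satisfies
$$z(x)=c,\qquad\theta(x)=x'.\tag{3}$$
For fixed $c$, all neurons involved are affine in $x'$.

### A. Iterates of One Network

The deep networks in the experiments of [1] are self-compositions of a small network. Large cliques are needed in that setting too. Put $(a_1,a_2,a_3)=(2,-1,-1)$ and
$$g(v_1,v_2,v_3,s)=\Big(\theta(v_1),\ \theta^2(v_2),\ \theta^3(v_3),\ s+\sum_{r=1}^3a_r\sum_{j=0}^{r-1}z(\theta^j(v_r))\Big).$$
Implement $g$ as a fixed ReLU block that begins with a copy layer and updates the accumulator in its last layer. Unroll it for $t$ steps from $(\xi,\xi,\xi,s)$, with $\xi\in[0,1]$ and $s\in[5t,5t+4]$. Let $J$ be the final accumulator minus $s$.

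**Theorem 3.** *For every $t$, this instance has $J^*=J_{\rm SDP}=0$. There are a constant $C$ and infinitely many $\omega$ such that, for all $d\ge2$ and $t\ge C\omega^2\log d$, the bound $J<1$ has no certificate of clique size at most $\omega$ and degree at most $d$.*

The three registers follow one orbit at different speeds. This forces a certificate to connect the times $y$, $y/2$ and $y/3$. Appendix B shows that these connections have large treewidth because $\log3$ is irrational.

### B. Dropping Chordality

One could give up chordality and use any collection of small LMIs. The next result applies even if every small bag is used.

**Theorem 4.** *For all $\omega\ge1$ and $d\ge2$, there is an instance of width 7 and depth $O(\omega^2(\omega+\log d))$ with $J^*=J_{\rm SDP}=0$, on which $J<1$ has no certificate of degree at most $d$ whose bags all have size at most $\omega$.*

Thus DeepSDP can be exact while bags of size $cK^{1/3}$ and degree $2^{cK^{1/3}}$ together fail, for a constant $c>0$.

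The network extracts binary words from its input and adds their pairwise distances. DeepSDP proves the Plotkin bound on this sum. A small bag of limited degree can detect only a few words, and those can be taken from a code whose distance is too large to be achieved by all the words at once. Appendix C gives the proof.

## V. Discussion

Our objectives subtract an input $s$ from the output. Some dependence on the input is necessary in so strong a model, since the exact reachable set of the last layer decides every output-only specification.

The lower bounds permit arbitrary changes of basis within a bag. They do not cover reformulations whose auxiliary variables combine coordinates from many bags. Theorem 2 proves that locally nonnegative polynomials exist, but does not give SOS representations of them. We do not know whether the exponents $1/2$ and $1/3$ in Theorems 3 and 4 are optimal. All results concern worst-case networks and are consistent with the speedups reported in [1].

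## VI. Conclusion

The cross-layer multipliers of DeepSDP are valid, and no chordal method with small cliques and moderate degree can replace them, even at width 4. In the certificate model, the worst-case degree for clique size $\omega$ is $2^{\Theta(K/\omega)}$. Polynomially large blocks remain necessary for iterates of a fixed network and when chordality is dropped.

## Appendix

### A. Results for Theorem 2

Put $\ell=\lceil K/q\rceil$ and $L=(n+1)\Lambda$. Each layer map is $L$-Lipschitz in the Euclidean norm. Under any pattern of on/off decisions, all pre-activations have absolute value at most $L^K$.

Let $\Gamma$ consist of $K$ and the layers $1,1+\ell,1+2\ell,\dots$ up to $K$. Then $|\Gamma|\le q+1$. For $k\ge2$, let $c(k)$ be the largest element of $\Gamma$ strictly below $k$. Let $F_k$ be the network map from layer $c(k)$ to layer $k$.

*Proof of Theorem 2.* For $1\le k<K$, let $B_k$ contain all coordinates in the layers $\Gamma\cup\{k,k+1\}$. These bags form a path decomposition, so the clique size is at most $n(q+3)$.

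Take $\rho_k$, $D$ and $\delta$ from Lemma 3 below, with $r$ to be chosen. For $k\ge2$ set
$$E_k=\|x_k-\rho_k(x_{c(k)})\|^2.$$
Let $\bar E_k=0$ for $k\in\Gamma$, and $\bar E_k=E_k$ otherwise. On $R_{B_k}$, the layer equation and the triangle inequality give
$$\sqrt{E_{k+1}}\le L\sqrt{\bar E_k}+(L+1)\delta.$$
With $A=2(L+1)^2$, it follows that $g_k=A(\bar E_k+\delta^2)-E_{k+1}$ is nonnegative on $R_{B_k}$. Telescoping gives
$$\Phi:=-\sum_{k=1}^{K-1}A^{-k}g_k=\sum_{k\in\Gamma\setminus\{1\}}A^{1-k}E_k-\delta^2\sum_{k=1}^{K-1}A^{1-k}.$$
In particular, $\Phi$ depends only on the layers in $\Gamma$.

Suppose $\Phi\le0$ at a point of $R_{B_1}$. Then $E_k\le2A^K\delta^2$ for each $k\in\Gamma\setminus\{1\}$, so
$$\|x_k-F_k(x_{c(k)})\|\le3A^{K/2}\delta.$$
Propagating these errors puts $x_K$ within $3L^KA^{K/2}\delta$ of the true last layer for input $x_1$. Hence
$$J\le J^*+3L^{K+1}A^{K/2}\delta.$$
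Choose $r=O(K\log L+\log(1/\varepsilon))$ so that the last term is below $\varepsilon$. This contradicts $J\ge\beta$ on $R_{B_1}$. Therefore $\Phi>0$ there, and compactness in the bag's coordinates gives $D^2\Phi\ge\mu$ for some $\mu>0$.

Set $p_{B_k}=D^2A^{-k}g_k/\mu$, and add $D^2\Phi/\mu-1$ to $p_{B_1}$. These polynomials satisfy (1) and have degree $O(qr^22^{n\ell})$. ∎

**Lemma 3.** *For every integer $r\ge1$, there are rational maps $\rho_k$ and a positive polynomial $D$ in the layers $\Gamma$ such that $D$ and all $D\rho_k(x_{c(k)})$ are polynomials of degree $O(qr^22^{n\ell})$. For every reachable value $v$ of layer $c(k)$,*
$$\|\rho_k(v)-F_k(v)\|\le\delta:=nL^{2K}2^{-r}.$$

*Proof.* Following Newman's idea [15], put
$$P(t)=\prod_{j=1}^r(t+2^{-j})^{2r},\qquad\chi(t)=\frac{P(t)}{P(t)+P(-t)}.$$
The denominator is positive, $0\le\chi\le1$, and $\chi(-t)=1-\chi(t)$.

If $2^{-r}\le t\le1$, one factor of $P(-t)/P(t)$ is at most $9^{-r}$ and the others are at most $1$. Hence $t\chi(-t)\le2^{-r}$ on all of $[0,1]$.

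Starting from $v$, evaluate the layers up to the next element of $\Gamma$ at random. A neuron with current pre-activation $u$ outputs $u$ with probability $\chi(u/L^K)$, and $0$ otherwise. Its expected distance from $[u]_+$ is at most $L^K2^{-r}$. Let $\rho_k(v)$ be the expected value of layer $k$. Summing the propagated errors gives the bound $\delta$.

Each of the at most $q$ segments has a decision tree with fewer than $2^{n\ell}$ internal nodes. At each node $u$ is affine in $v$, so the branching probabilities have numerator and denominator of degree at most $2r^2$. Take $D$ to be the product of all these denominators. ∎

### B. Results for Theorem 3

Number the steps $0,\dots,t-1$, and write $z_k=z(\theta^k(\xi))$. Register $r$ reads $z_k$ in step $\lfloor k/r\rfloor$. Each step is connected in $G$, and consecutive steps are adjacent.

Put $\lambda=\lceil\log d\rceil$ and $\ell=2\lambda+1$. For $y\in[t/8,t/2]$, let $U_r(y)$ be the set of steps in which register $r$ reads the digits $\lfloor y\rfloor,\dots,\lfloor y\rfloor+\ell-1$. This is an interval that contains $\lfloor y/r\rfloor$ and lies within $\ell+1$ of $y/r$. When $t/\ell$ is large enough, these digits have indices below $t$ and the three intervals are disjoint.

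*Proof of Theorem 3.* By Lemma 1, all copies of $z_k$ receive the same vector. Both in executions and in vector solutions,
$$J=2\sum_{k<t}z_k-\sum_{k<2t}z_k-\sum_{k<3t}z_k=-2\sum_{t\le k<2t}z_k-\sum_{2t\le k<3t}z_k.$$
Thus $J_{\rm SDP}\le0$ by (Q2). The input $\xi=0$ attains $0$.

Let $\alpha=\log3$. Infinitely many reduced fractions $p/q$ satisfy $|\alpha-p/q|<q^{-2}$. Take one with $q\ge100$ and put $\omega=\lfloor q/100\rfloor$. Suppose there is a certificate of degree at most $d$ and clique size at most $\omega$.

Map $u\in[0,1)$, viewed as a circle, to step $\lfloor x(u)\rfloor$, where $x(u)=2^ut/12$. Give one coordinate of each step a weight equal to the measure mapped to that step. Since $G$ has treewidth below $\omega$, there is a set $S$ of at most $\omega$ coordinates such that every component of $G-S$ has weight at most $1/2$ [21].

Colour $u$ by the component containing its step, giving each step that meets $S$ its own colour. The circle splits into at most $2\omega+1$ monochromatic arcs. Each colour has measure at most $1/2$, so some union $\mathcal A$ of colours has measure in $[1/3,2/3]$.

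Write $x=x(u)$. Then $x(u+\alpha)$ is $3x/2$ or $3x/4$. Suppose none of
$$3x,\quad 3x/2,\quad x,\quad 3x/4,\quad x/2$$
is within $\ell+1$ of a step meeting $S$. Lemma 4, applied with $y=3x$ and $y=3x/2$, then shows that $u$ and $u+\alpha$ have the same colour. The exceptional $u$ have measure $O(\omega\ell/t)$, so
$$|\mathcal A\triangle(\mathcal A+\alpha)|=O(\omega\ell/t).$$

Every point $v$ of the circle is within $2/q$ of some $j\alpha$ with $0\le j<q$. Hence
$$|\mathcal A\triangle(\mathcal A+v)|\le O(q\omega\ell/t)+\frac{4(2\omega+1)}q\le O(\omega^2\ell/t)+0.12.$$
The average of the left side over $v$ is $2|\mathcal A|(1-|\mathcal A|)\ge4/9$. This forces $t=O(\omega^2\ell)$, a contradiction when $C$ is large. ∎

**Lemma 4.** *For every certificate of $J<1$ of degree at most $d$, the steps in $U_1(y)\cup U_2(y)\cup U_3(y)$ induce a connected subgraph of $G$.*

*Proof.* Consider strings made of $\lambda$ blocks, each $01$ or $10$, followed by one free digit. Place such a string in the chosen $\ell$ positions, set all other digits $c_k$ to zero, and let $\xi=\sum_k2c_k4^{-k-1}$. By (3), $z_k=c_k$.

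There are $2^{\lambda+1}\ge d+2$ such inputs. In increasing order, their numbers of ones alternate between $\lambda$ and $\lambda+1$. The neurons of register $r$ are affine in $\xi$ before $U_r$ and constant after it.

Fix $r$. Let $U=U_r$, and let $V$ be the union of the other two intervals. Put $(\lambda_U,\lambda_V)=(\lambda+1,\lambda)$ if $r=1$, and $(\lambda,\lambda+1)$ otherwise. Modify the executions with $s=5t+2$ as follows.

- For a string with $\lambda_V$ ones, add $a_r(\lambda_U-\lambda_V)$ to the accumulator from the last layer of $U_r$ onward.
- For a string with $\lambda_U$ ones and each $r'\ne r$, add $a_{r'}(\lambda_V-\lambda_U)$ from the last layer of $U_{r'}$ onward.

In both cases register $r$ is credited with $\lambda_U$ ones and the other registers with $\lambda_V$. The accumulator outside $U\cup V$ is therefore independent of the string, and $J=|a_r|\ge1$. All cumulative shifts lie in $[-2,2]$, so each corresponds to an allowed value of $s$.

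Lemma 2 gives an edge from $U_r$ to one of the other two intervals. This holds for every $r$, and a three-vertex graph with no isolated vertex is connected. ∎

### C. Results for Theorem 4

Let $h+1$ be the least power of two that is at least $5\omega$. Put $m=2(h+1)$ and $\ell=m+\lceil\log d\rceil+1$. From an input $\xi\in[0,1]$, define
$$\eta_1=\xi,\qquad\eta_{i+1}=\tau^\ell(\theta^h(\eta_i)),\qquad z_{ik}=z(\theta^k(\eta_i))$$
for $1\le i\le m$ and $0\le k<h$. Call the computation from $\eta_i$ to $\eta_{i+1}$ *segment $i$*.

The function
$$\psi(z,z')=[2z-1]_++[2z'-1]_+-2[z+z'-1]_+$$
equals $|z-z'|$ on bits. The accumulator starts at $s\in[R,3R]$, where $R=m^2h$, and collects all the terms $\psi(z_{ik},z_{jk})$. The objective is the final accumulator minus $s+hm^2/4$, so on executions
$$J=\sum_{i<j}\sum_{k<h}\psi(z_{ik},z_{jk})-\frac{hm^2}4.$$

There is one stage for each pair $i<j$, in lexicographic order. Stage $(i,j)$ receives $\eta_i$ and $\eta_j$, keeps a copy of $\eta_i$, and proceeds as follows.

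1. For each $k$, it computes $z_{ik}$ and $z_{jk}$ from two working values. It copies both digits for one layer, adds $\psi(z_{ik},z_{jk})$ to the accumulator, and applies $\theta$ to the working values.
2. If another stage follows, it computes $\eta_{j+1}$ when $j<m$, and $\eta_{i+1},\eta_{i+2}$ when $j=m$.

The first stage also contains the input layer and the initial computation of $\eta_2$. The width is 7, and the depth is $O(m^2(h+\ell))=O(\omega^2(\omega+\log d))$.

Stage $(i,j)$ uses only segments $i$, $i+1$ and $j$. For a bag $B$, let $I$ collect these indices over all stages that $B$ meets. Put $I^+(B)=(I\cup(I+1))\cap\{1,\dots,m\}$. If $|B|\le\omega$, then $|I^+(B)|\le5\omega\le h+1$.

*Proof of Theorem 4.* Lemma 5 gives $J^*=J_{\rm SDP}=0$. We construct a linear functional that contradicts (1).

Fix words $c=(c_1,\dots,c_m)$ in $\{0,1\}^h$, and put $D_i=2^{i-1}d$. Start with $\eta_{m+1}=0$. For $i=m,\dots,1$, draw $a_i\in\{0,\dots,D_i\}$ with probabilities $w_{a_i}(\eta_{i+1}/2)$, using Lemma 7 with $D=D_i$. Then set
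$$\eta_i=\sum_{k<h}2c_{ik}4^{-k-1}+4^{-h}2^{1-\ell}\Big(a_i+\frac{\eta_{i+1}}2\Big).\tag{4}$$
Since $D_i<2^{\ell-1}$, equations (2) and (3) show that the execution with input $(\eta_1,2R)$ has these values $\eta_i$ and has $z_{ik}=c_{ik}$.

On the $\nu$th stage, shift the accumulator so that it enters with the value $2R+(\nu-1)(h+1)/2$. Call the resulting random vector $\tilde{\mathbf x}$, and write $\mathbb E_c$ for its expectation. By Lemma 6, if $p$ has degree at most $d$ in the coordinates of $B$, then $\mathbb E_c\,p(\tilde{\mathbf x})$ depends only on the words indexed by $I^+(B)$.

The simplex code consists of the linear functionals on $\mathbb F_2^{\log(h+1)}$, evaluated at all nonzero points. It has $h+1$ words of length $h$, at pairwise distance $(h+1)/2$. For $|B|\le\omega$, assign distinct codewords to $I^+(B)$ uniformly at random and choose the other words arbitrarily. Let $\mathcal L(p)$ be the resulting average of $\mathbb E_c\,p(\tilde{\mathbf x})$.

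A uniform injection restricts to a uniform injection. So the value of $\mathcal L$ on a monomial is the same for every bag containing it. Thus $\mathcal L$ is a single linear functional on the span of these monomials, and $\mathcal L(1)=1$.

Under this choice of words, every stage that meets $B$ has true increment $(h+1)/2$. The shift is therefore constant along each run of $B$. Its absolute value is at most $R$, so on that run $\tilde{\mathbf x}$ agrees with an execution. If $B$ meets the last layer, then also
$$J(\tilde{\mathbf x})=\binom m2\frac{h+1}2-\frac{hm^2}4=\frac{m^2}8\ge1.$$
Hence $\tilde{\mathbf x}\in R_B$ and $\mathcal L(p_B)\ge0$ for every bag. Applying $\mathcal L$ to (1) gives $0\le-1$. ∎

**Lemma 5.** *The instance satisfies $J^*=J_{\rm SDP}=0$.*

*Proof.* By (4), every list of words occurs in an execution. Taking half the words all zero and half all one gives $J=0$.

In a vector solution, Lemma 1 gives the same vector to all copies of $z_{ik}$. Consider one term $\psi(z,z')$, and put
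$$\sigma=2z-e,\qquad\sigma'=2z'-e,\qquad u=(\sigma+\sigma')/2.$$
Let $a,a',r$ be the vectors of the neurons with pre-activations $\sigma,\sigma',u$. By (Q2), $\|2a-\sigma\|=\|\sigma\|$. Hence
$$\langle e,2a-\sigma\rangle\le\tfrac12(1+\|\sigma\|^2),$$
and likewise for $a'$.

Apply (Q4) to $r$ and the stable copy of $z$. With (Q2), this gives $\langle z,r-u\rangle\ge0$. Adding the same inequality for $z'$ gives $\langle u+e,r-u\rangle\ge0$. Also $\langle u,r\rangle=\|r\|^2\le\langle e,r\rangle$, by (Q1) and (Q2). Therefore
$$2\langle e,r\rangle\ge\|u\|^2+\langle e,u\rangle.$$
Together these estimates give $\langle e,a+a'-2r\rangle\le\frac12(1-\langle\sigma,\sigma'\rangle)$.

Finally, (Q1) gives $\|\sigma_{ik}\|\le1$ for $\sigma_{ik}=2z_{ik}-e$. For each $k$,
$$\sum_{i<j}\frac{1-\langle\sigma_{ik},\sigma_{jk}\rangle}2=\frac{m(m-1)+\sum_i\|\sigma_{ik}\|^2-\|\sum_i\sigma_{ik}\|^2}4\le\frac{m^2}4.$$
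Summing over $k$ gives $J_{\rm SDP}\le0$. ∎

**Lemma 6.** *If $p$ has degree at most $d$ in the coordinates of $B$, then $\mathbb E_c\,p(\tilde{\mathbf x})$ depends only on $(c_i)_{i\in I^+(B)}$.*

*Proof.* We show by induction on $i$ that $\mathbb E_c[\,p\mid a_i,\dots,a_m]$ can be written as a polynomial of degree at most $D_i$ in the variables
$$\{\eta_{k+1}:k\in I,\ k\ge i-1\}.$$
Its coefficients may depend only on the words indexed by $I^+(B)$ and on the $a_k$ with $k\in I$ and $k\ge i$.

For $i=1$, note that each neuron of segment $k$ is affine in $\eta_{k+1}$ once $c_k$ and $a_k$ are fixed. In each stage, the neurons of $\psi$ and the shifted accumulator depend only on that stage's two words. This proves the base case.

To pass from $i$ to $i+1$, average over $a_i$. There are three cases.

- If $i\in I$, substitute (4) for $\eta_i$, multiply by $w_{a_i}(\eta_{i+1}/2)$, and sum. The degree is at most $2D_i=D_{i+1}$.
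- If $i\notin I$ and $i-1\in I$, then $a_i$ enters only through powers of $\eta_i$ of order at most $D_i$. By (4) and Lemma 7, their conditional means depend only on $c_i$. This is allowed because $i\in I^+(B)$.
- If neither $i$ nor $i-1$ is in $I$, the expression does not involve $a_i$.

At $i=m+1$, the only possible remaining variable is $\eta_{m+1}=0$. ∎

**Lemma 7** (cf. [19]). *For every $D$, there are polynomials $w_0,\dots,w_D$ of degree at most $D$ that form a probability vector at every $y\in[0,1)$, and such that*
$$\sum_{a=0}^Dw_a(y)(a+y)^k$$
*is independent of $y$ for $0\le k\le D$.*

*Proof.* Let $X$ be the sum of $D+1$ independent uniform variables on $[0,1]$. Its density at $a+y$ is a polynomial $w_a(y)$ of degree at most $D$. The fractional part of $X$ is uniform and independent of any $D$ of the summands. Given that it equals $y$, the integer part has distribution $w_a(y)$.

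For $k\le D$, every monomial in the expansion of $X^k$ omits a summand. Its conditional mean given the fractional part is therefore constant. This proves the identity for almost every $y$, and hence for all $y$ because it is polynomial. ∎
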